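\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib,tikz}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\NE}{\mathsf{NE}}
\newcommand{\NW}{\mathsf{NW}}
\newcommand{\SE}{\mathsf{SE}}
\newcommand{\SW}{\mathsf{SW}}
\newcommand{\We}{\mathsf W}
\newcommand{\Ea}{\mathsf E}
\newcommand{\No}{\mathsf N}
\newcommand{\So}{\mathsf S}

\title{Equivalent forests:\\ Markov bases and phase transitions for sums of regression trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two sums of regression trees have the same marginal likelihood exactly when they have the same multiset of leaves. An equivalence class of forests is therefore a fiber of a log-linear model, and we ask how many trees must be changed at a time to move through it. Exchanging subtrees between two trees suffices for trees with at most three leaves. With four leaves no bounded number of trees suffices, and with five leaves every fiber of the no-three-factor interaction model occurs.

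We then draw $N^{\gamma}$ trees from the BART prior with $N$ cutpoints per feature, where $\gamma<2$. Subtree exchanges connect the class for $\gamma<4/3$ and fail to connect it for $\gamma>4/3$. The number of trees that must move together diverges like $1/(2-\gamma)$: for $k\ge4$ and $2-1/k<\gamma<2-1/(k+1)$, it is exactly $k$ when $k$ is even, and is $k-1$ or $k$ when $k$ is odd.
\end{abstract}

\section{Introduction}

\textbf{Motivation.} Bayesian Additive Regression Trees \citep[BART;][]{CGM} model a regression function as a sum of $m$ trees. The usual sampler edits one tree at a time and can mix slowly \citep{KR,Tan}. \citet[Section 3]{Alexandr} propose to improve it with jumps between \emph{equivalent} trees, which partition the data in the same way and so have the same marginal likelihood. Their analysis takes $m=1$. When $m>1$ there is a second source of equivalence, because leaves can pass from one tree to another. This paper asks how many trees have to take part in such a trade.

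In Section~\ref{sec:setting} we identify the equivalence classes of forests with the fibers of a log-linear model. The question then concerns Markov bases, which \citet[Section 4]{Alexandr} discuss separately for contingency tables. In Section~\ref{sec:small} we settle the worst case in terms of the number of leaves per tree. In Section~\ref{sec:acyclic} we show that moves on four trees suffice, whatever the size and dimension of the trees, if no tree repeats a rule and the corners shared between trees form no cycle. In Section~\ref{sec:random} we combine these results to prove our main result, Theorem~\ref{thm:random}, on forests drawn from the prior.

\medskip\noindent
\textbf{Earlier work.} Operations that preserve a single decision tree go back to \citet{Cockett}. \citet{WTW} and \citet{Pratola} use restructuring and rotation of a tree as MCMC proposals. \citet{McTavish} compress ensembles using equivalence of their individual members, and \citet{Deshpande} points out that very different ensembles can give the same fit. We know of no earlier study of the classes of forests with equal marginal likelihood.

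Our basic move is a version of the subtree crossover of genetic programming \citep{Koza}. Markov bases are due to \citet{DS}, and \citet{GY} apply them to domino tilings. The closest probabilistic work is that of \citet{BGP} and \citet{BGPY}, who find when a random hypergraph is determined by its graph projection. They group hyperedges that share two vertices into components and search for ambiguous ones, and Section~\ref{sec:random} follows the same general plan. They ask whether a fiber identifies one point, whereas we ask how its points are connected.

\section{Identifying equivalent forests}\label{sec:setting}

\subsection{Setting \& notation}

Each of $p$ features has $N$ candidate cutpoints. These divide the covariate space into the cells $\X=\{0,\dots,N\}^p$. A \emph{rule} $r=(j,c)$, with $1\le c\le N$, separates $x_j<c$ from $x_j\ge c$. A \emph{box} is a nonempty set $B=\prod_j[l_j,u_j)\subseteq\X$ with integer endpoints. The rule $(j,c)$ \emph{cuts} $B$ if $l_j<c<u_j$, and it is a \emph{side} of $B$ if $c\in\{l_j,u_j\}$. The boundary of $\X$ contributes no sides.

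A \emph{tree} is a partition of $\X$ into boxes, its \emph{leaves}, that can be obtained by splitting recursively along rules. Any such recursion is a \emph{representation} of the tree, and a box that occurs in some representation is a \emph{node}. Thus equivalence of single trees is already built in.

If a box is a union of leaves, a cut of it is \emph{clean} when it cuts none of those leaves. Restricting a representation to a box, and discarding the splits with an empty part, represents the induced partition. Hence a box made of two or more leaves has a clean cut, and any clean cut of a node can serve as its next split.

A \emph{forest} $F$ is a multiset of $m$ trees. Give the leaves independent $\mathcal N(0,\tau^2)$ values, add the $m$ step functions, and observe the sum at $x_1,\dots,x_n$ with independent $\mathcal N(0,\sigma^2)$ errors. Then
\[
\mathbf y\mid F\sim\mathcal N\bigl(0,\ \sigma^2I+\tau^2[K_F(x_i,x_{i'})]_{i,i'}\bigr),
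\]
where $K_F(x,x')$ counts the trees in which $x$ and $x'$ share a leaf. Up to scale this is the familiar connection function of a forest \citep{Scornet}. Two forests are \emph{equivalent} if they have the same marginal likelihood for every data set.

\begin{lemma}\label{lem:leaves}
Two forests are equivalent if and only if they have the same multiset of leaves. It is enough to compare the laws of $\mathbf y$ for one design that meets every cell.
\end{lemma}

\begin{proof}
Let $\lambda(B)$ be the multiplicity of $B$ as a leaf. Then $K_F(x,x')=\sum_{B\ni x,x'}\lambda(B)$, so $\lambda$ determines the likelihood. Conversely, the law of $\mathbf y$ for a design meeting every cell determines $K_F$. If $x,x'$ are opposite corners of a box $A$, then $K_F(x,x')=\sum_{B\supseteq A}\lambda(B)$. These sums determine $\lambda$ by downward induction on $A$.
\end{proof}

So a forest is a vector of counts indexed by trees, and its class is a fiber of the leaf--tree incidence matrix. We treat repeated leaves as distinguishable copies, and we fix a bijection between the leaves of any two equivalent forests under discussion.

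The \emph{Markov degree} $d(F)$ is the least $k$ such that the class of $F$ is connected by steps within the class that change at most $k$ trees. If a box is a node of two trees, exchanging their partitions of that box is a \emph{crossover}. We address two questions.
\begin{enumerate}
\item When do crossovers connect the class of $F$?
\item When they do not, how large is $d(F)$?
\end{enumerate}

\subsection{Junctions}

A \emph{junction} is a pair of rules on different features. A box \emph{has} a junction if both rules are sides of it, and a tree has a junction if one of its leaves does. The \emph{junction graph} of $F$ is the bipartite graph joining each tree to the junctions it has. Its connected components divide $F$ into subforests, which we call \emph{components}.

For $r=(j,c)$ and a function $g$ on $\X$, put $\Delta_rg=g|_{x_j=c}-g|_{x_j=c-1}$. For a junction $w=\{r,r'\}$ put $\Delta_w=\Delta_r\Delta_{r'}$. Note that $\Delta_w\mathbf 1_B=0$ unless $B$ has $w$.

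Color the leaves of a forest red and blue, and call a junction \emph{bicolored} if a red leaf and a blue leaf both have it. Let $g$ be the indicator of the union of the red leaves in one tree. Then $g$ is a sum of indicators of red leaves and $1-g$ is a sum of indicators of blue leaves. So $\Delta_wg=0$ unless $w$ is bicolored, which gives the following.
\begin{quote}
$(\ast)$ If no junction containing $r$ is bicolored, then $\Delta_rg$ is constant. If $\{r,r^*\}$ is the only one, then $\Delta_rg$ is constant on each side of $r^*$.
\end{quote}

\begin{lemma}\label{lem:sep}
Suppose $F=F_1\sqcup F_2$ and no junction belongs to both parts. Every forest equivalent to $F$ can be changed by crossovers into $F_1'\sqcup F_2'$, with $F_i'$ equivalent to $F_i$. In particular, $d(F)\le\max\{2,\max_C d(C)\}$, where $C$ ranges over the components. Crossovers connect the class of $F$ if they connect the class of each component.
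\end{lemma}

\begin{proof}
Color the leaves of $F_1$ red and those of $F_2$ blue. Let $g_1,\dots,g_m$ be the red indicators in the equivalent forest. Their sum is the constant $|F_1|$, and every $\Delta_rg_a$ is constant by $(\ast)$.

If some $g_a$ is not constant, there are therefore a rule $r=(j,c)$ and trees $a,b$ with $\Delta_rg_a=1$ and $\Delta_rg_b=-1$. Then $r$ is a clean cut of both trees. Each of $g_a,g_b$ is constant on the layer $x_j=c$, so by $(\ast)$ it depends only on $x_j$. The crossover at $\{x_j\ge c\}$ lowers by two the number of pairs $(a',r')$ with $\Delta_{r'}g_{a'}\neq0$. Repeating this leaves every tree with a single color.
\end{proof}

\section{Forests of small trees}\label{sec:small}

\subsection{Three examples with two features}

Let $p\ge2$ and fix a cutpoint $h$ on the second feature. Write
\[
\We(a)=\{x_1<a\},\quad \Ea(a)=\{x_1\ge a\},\quad \So=\{x_2<h\},\quad \No=\{x_2\ge h\}.
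\]
Put $\NE(a)=\No\cap\Ea(a)$, and define $\NW(a),\SE(a),\SW(a)$ in the same way. For $a<b$ put
\[
U(a,b)=\NE(a)\setminus\NE(b)=\NW(b)\setminus\NW(a),\qquad V(a,b)=\SE(a)\setminus\SE(b).
\]
Let $z_a$ be the junction $\{(1,a),(2,h)\}$. The operator $\Delta_{z_a}$ gives $+1$ on $\NE(a)$, $\SW(a)$ and $U(a,b)$, and gives $-1$ on $\NW(a)$, $\SE(a)$ and $V(a,b)$. At $z_b$, the signs of $U(a,b)$ and $V(a,b)$ are $-1$ and $+1$. In every tree the signs at a junction sum to zero.

\begin{example}[Crossovers can fail]\label{ex:triple}
Write $U=U(a,b)$ and $V=V(a,b)$. The two forests
\begin{align*}
&\{\We(a),U,V,\Ea(b)\},&&\{\No,\SW(a),\SE(a)\},&&\{\So,\NW(b),\NE(b)\};\\
&\{\We(a),\SE(a),U,\NE(b)\},&&\{\SW(a),V,\NW(b),\Ea(b)\},&&\{\No,\So\}
\end{align*}
are equivalent; see Figure~\ref{fig:triple}. We claim that if the first is a component of $F$, then crossovers do not connect the class of $F$.

It suffices to show that no crossover within the class separates $U$ from $V$. Whenever they lie in different trees, the signs at $z_a$ and $z_b$ put $\SE(a),\NE(b)$ in the tree of $U$ and $\SW(a),\NW(b)$ in the tree of $V$. Suppose that a crossover at $B$ has just separated them. By symmetry, $B$ contains $U$ and misses $V$. Since $B$ is a union of leaves in both trees, it contains $\NW(b)$, and it has the side $(2,h)$. So the tree of $U$ has a leaf inside $\NW(a)$ with the junction $z_a$. But $F$ has no such leaf.
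\end{example}

\begin{figure}[h]
\centering
\begin{tikzpicture}[scale=0.55]
\foreach \x in {0,3.5,7,12,15.5,19} \draw (\x,0) rectangle (\x+3,2);
\draw (1,0)--(1,2) (2,0)--(2,2) (1,1)--(2,1);
\draw (3.5,1)--(6.5,1) (4.5,0)--(4.5,1);
\draw (7,1)--(10,1) (9,1)--(9,2);
\node at (11,1) {$\sim$};
\draw (13,0)--(13,2) (13,1)--(15,1) (14,1)--(14,2);
\draw (17.5,0)--(17.5,2) (15.5,1)--(17.5,1) (16.5,0)--(16.5,1);
\draw (19,1)--(22,1);
\node at (1.5,1.5) {$U$}; \node at (1.5,0.5) {$V$};
\node at (13.5,1.5) {$U$}; \node at (17,0.5) {$V$};
\end{tikzpicture}
\caption{Two equivalent forests that crossovers do not connect.}\label{fig:triple}
\end{figure}

\begin{example}[Many trees must move together]\label{ex:cycle}
For $a<b$ consider the trees
\[
L(a,b)=\{\We(a),\SE(a),U(a,b),\NE(b)\},\qquad R(a,b)=\{\NW(a),U(a,b),\SW(b),\Ea(b)\}.
\]
Let $k=2s\ge4$ and $a_1<\dots<a_s<b_1<\dots<b_s$, with indices modulo $s$. Take the $k$ trees $L(a_i,b_i)$ and $R(a_{i+1},b_i)$. Interchanging the letters $L$ and $R$ gives an equivalent forest. We claim that $d(F)\ge k$ if these trees form a component of $F$.

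The $k$ leaves $U(\cdot,\cdot)$ overlap, so they lie in $k$ different trees in every forest of the class. View them as the edges of a $k$-cycle on the junctions $z_{a_i},z_{b_i}$. By the signs at $z_{a_i}$, one of the two edges there shares a tree with $\SE(a_i)$ and the other shares a tree with $\NW(a_i)$. Likewise one edge at $z_{b_i}$ shares a tree with $\SW(b_i)$. No edge receives two southern quadrants, because $\SE(a)$ and $\SW(b)$ overlap.

Each forest in the class thus assigns the vertices of the cycle injectively to incident edges. There are exactly two such assignments. Both occur, and they differ on every edge. A step from one to the other changes all $k$ trees.
\end{example}

\begin{example}[Three-way tables]\label{ex:tables}
Take sets of cutpoints $I_1<I_2<I_3$ on the first feature. For $(a,b,c)\in I_1\times I_2\times I_3$ let
\[
T_{abc}=\{\We(a),\ U(a,b),\ U(b,c),\ V(a,c),\ \Ea(c)\}.
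\]
These are the only partitions of $\X$ that can be made from their leaves. Indeed, such a partition contains exactly one $\We(a)$ and one $\Ea(c)$. It contains exactly one $V$, since the $V$'s overlap, and this must be $V(a,c)$. The remainder $U(a,c)$ can only be filled by a pair $U(a,b),U(b,c)$.

Given a table $Y$, take $Y_{abc}$ copies of $T_{abc}$. The multiplicities of $U(a,b)$, $U(b,c)$ and $V(a,c)$ are the margins $Y_{ab+}$, $Y_{+bc}$ and $Y_{a+c}$, and they determine the multiplicities of the other leaves. So the class of this forest is the set of tables with the same two-way margins as $Y$. A move of degree $k$ on tables changes $k$ trees.
\end{example}

\subsection{Shallow leaves}

A \emph{slab} is a box whose sides all lie on one feature; this includes $\X$ and the half-spaces. A \emph{quadrant} has exactly two sides, on different features. A \emph{half-strip} has two sides on one feature, one side on another, and no others. We call these three kinds of boxes \emph{shallow}. Any box containing a shallow box is shallow. We use compass notation for the quadrants at an arbitrary junction.

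A half-strip has two junctions. As with $U(a,b)$, it can be written in two ways as a difference $Q\setminus Q'$ of nested quadrants at these junctions. An \emph{orientation} is a choice of one of them. We view it as an arc $Q\to Q'$, pointing from the junction of $Q$ to that of $Q'$. A \emph{ladder} is a slab with two sides, split on another feature into two half-strips, each of which may be divided further into a row of half-strips.

Fix the leaves of a forest, and suppose they are all shallow. A \emph{state} groups some of the half-strips into ladders and orients the others. Its \emph{supply} is the formal sum of quadrants
\[
q=\sum_{\text{quadrant leaves }Q}Q+\sum_{\text{arcs }Q\to Q'}(Q-Q').
\]
The state is \emph{feasible} if all coefficients $q(Q)$ are nonnegative. From a feasible state we build a forest, called a \emph{realization}, in three steps.
\begin{enumerate}
\item For each quadrant $Q$, choose an injection from the arcs entering $Q$ to the set consisting of the arcs leaving $Q$ and the leaves equal to $Q$. This is possible because $q(Q)\ge0$. It links the arcs and quadrant leaves into \emph{chains} $Q_0\to\dots\to Q_s$, with $s\ge0$, each ending in a leaf $Q_s$. A chain is a recursive partition of $Q_0$, and exactly $q(Q)$ chains start at $Q$.
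\item The indicators of the leaves sum to $m$. Applying $\Delta_z$ gives $q(\NE)+q(\SW)=q(\NW)+q(\SE)$ at each junction $z$. Pair the chains counted on the left with those counted on the right. Each pair fills a half-space.
\item These half-spaces, the ladders and the slab leaves are slabs whose indicators sum to $m$. Applying $\Delta_r$ shows that equally many of them end and begin at each rule $r$. Matching them arranges the slabs into $m$ trees.
\end{enumerate}

\begin{lemma}\label{lem:states}
Every forest with shallow leaves realizes a feasible state. Any two realizations of one state are connected by crossovers.
\end{lemma}

\begin{proof}
All nodes of such a forest are shallow, so each split is of one of five kinds:
\begin{itemize}
\item a slab into two slabs;
\item a half-space into two quadrants;
\item a quadrant into a half-strip and a quadrant;
\item a half-strip into two half-strips in a row;
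\item a slab with two sides into two half-strips.
\end{itemize}
The last kind produces the ladders. If a half-strip cut from a quadrant is divided further, we may cut its parts from the quadrant one at a time instead. Each tree is then a row of slabs, and each slab is a leaf, a ladder or a pair of chains. This proves the first statement.

For the second, any two choices at one step of the construction differ by transpositions. In step 3 a transposition is a crossover at a half-space.

In step 2 a transposition replaces pairs $(A,B),(A',B')$ by $(A,B'),(A',B)$. If $A,A'$ fill the same quadrant, or $B,B'$ do, this is a crossover at that quadrant. Otherwise the two pairs fill complementary half-spaces. Step 3 then lets us put them in one tree, which realizes both pairings.

In step 1, each possible target of the injection at $Q$ begins a partition of a copy of $Q$ that is a node. Transposing two targets is a crossover at $Q$.
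\end{proof}

\subsection{The worst case}

\begin{theorem}\label{thm:worst}
The following hold, with $p\ge2$ and $N$ sufficiently large in (ii) and (iii).
\begin{description}
\item[(i)] (Three leaves) If every leaf of $F$ has at most two sides, then crossovers connect its class. This applies when $p=1$, and when all trees have depth at most two. In particular it applies when they have at most three leaves.
\item[(ii)] (Four leaves) For every even $k\ge4$, some forest of four-leaf trees has $d(F)=k$.
\item[(iii)] (Five leaves) Every nonempty fiber of the no-three-factor interaction model is the class of a forest of five-leaf trees, under a bijection that preserves the degrees of moves. Deciding whether a given forest is equivalent to any other forest is NP-complete, already for five-leaf trees on two features.
\end{description}
\end{theorem}

\begin{proof}
In (i) the leaves are slabs and quadrants, so there is only one state and Lemma~\ref{lem:states} applies. Part (ii) is Example~\ref{ex:cycle}, since a forest of $k$ trees has $d(F)\le k$. The first statement of (iii) is Example~\ref{ex:tables}.

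The decision problem is clearly in NP. \citet{CCS} prove that, given a partial Latin square and one completion, it is NP-complete to decide whether there is another completion. Let $Y$ be the indicator table of the (row, column, symbol) triples added by the given completion. The tables with the same two-way margins as $Y$ correspond exactly to the completions.
\end{proof}

\citet{DLO} show that every rational polytope $\{y\ge0:Ay=b\}$ is the image of a polytope of three-way tables with fixed two-way margins, under a coordinate projection that is a bijection on integer points. By (iii), the solution set of any feasible bounded integer program is therefore a class of equivalent forests.

\section{Forests without cycles}\label{sec:acyclic}

Example~\ref{ex:cycle} is built on a cycle in the junction graph. We now show that, without cycles or repeated rules, the Markov degree is bounded.

\subsection{Preliminaries \& the case of two trees}

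A tree is \emph{simple} if no rule is used at two nodes. This does not depend on the representation: the rules used are the sides of the leaves, and the number of splits is one less than the number of leaves.

\begin{lemma}\label{lem:node}
In a simple tree, every box $B$ that is a union of leaves is a node.
\end{lemma}

\begin{proof}
Fix a representation and let $C$ be its smallest node containing $B$. We may assume $C\ne B$. The rule $r$ at $C$ then cuts $B$. Suppose that $B$ has a side $r'$, on another feature, that is not a side of $C$. Then $r'$ is a side of leaves in both children of $C$, so it is used in both subtrees. This contradicts simplicity. Hence $B$ differs from $C$ only on the feature of $r$, and it is obtained from $C$ by at most two clean cuts.
\end{proof}

\begin{lemma}\label{lem:pair}
If two simple trees $T_1,T_2$ share exactly one junction $z$, then crossovers connect the class of $\{T_1,T_2\}$.
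\end{lemma}

\begin{proof}
Let $\{T',T''\}$ be an equivalent forest. Color the leaves of $T_1$ red and those of $T_2$ blue. The red indicators in $T'$ and $T''$ are $g$ and $1-g$, for some $g$.

If $r\notin z$ and $\Delta_rg\neq0$, then $r$ is a clean cut of both trees by $(\ast)$. A crossover at $r$ replaces $g$ by $1-g$ on a half-space, which removes this jump and creates no other. So we may assume that $g$ is constant on each quadrant at $z$.

The set $\{g=1\}$ is a union of leaves in both $T_1$ and $T_2$. It is not a union of two opposite quadrants, since $T_1$ would then use a rule twice. So this set or its complement is a box. By Lemma~\ref{lem:node}, a crossover at that box takes $\{T_1,T_2\}$ to $\{T',T''\}$.
\end{proof}

\subsection{Reduction to shallow leaves}

A cut of a box on feature $j$ is \emph{easy} if the box has at most one side on features other than $j$. Both halves of an easy cut are shallow. The split that produces a ladder is not easy.

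\begin{lemma}\label{lem:pieces}
Suppose the junction graph of $F$ has no cycle, and let $F'$ be equivalent to $F$. Starting from $\X$, split each tree of $F'$ along easy clean cuts until none remain, and call the resulting boxes \emph{pieces}. Then all leaves in a piece come from the same tree of $F$.
\end{lemma}

\begin{proof}
Suppose a piece $A$ contains leaves from two trees $T_1,T_2$ of $F$. If the junction graph has a path between them, delete a junction $z$ on that path. Color red the leaves of the trees still connected to $T_1$, and color the others blue. Then $T_2$ is blue, and no junction except $z$ is bicolored.

Let $g$ be the red indicator in the tree of $F'$ containing $A$. It jumps across some rule $r$ inside $A$. We use the following observation.
\begin{quote}
$(\ast\ast)$ Let $r'$ be a side or a clean cut of $A$, on a different feature from $r$. If $g$ jumps across $r$ between two cells of $A$ adjacent to $r'$, then $\{r,r'\}=z$.
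\end{quote}
Indeed, the leaves containing the two cells have different colors, and both have the sides $r$ and $r'$.

Suppose first that the jump occupies the whole cross-section of $A$. Then $r$ is a clean cut of $A$, and it is easy by $(\ast\ast)$. This is impossible for a piece.

Otherwise $(\ast)$ shows that $z=\{r,r^*\}$, that $r^*$ cuts $A$, and that the jump occupies the part of the cross-section on one side of $r^*$. This part reaches every side of $A$ off the feature of $r$, except possibly one side parallel to $r^*$. Since $r^*$ is not a side of $A$, observation $(\ast\ast)$ says that it reaches no such side. So $A$ has at most one side off the feature of $r$, and every cut of $A$ on that feature is easy.

Since $\Delta_zg\ne0$, the function $g$ also jumps across $r^*$ on at least one side of $r$. The same argument shows that every cut of $A$ on the feature of $r^*$ is easy. A clean cut on a third feature is excluded by $(\ast\ast)$. But $A$ contains several leaves, so it has a clean cut. That cut must be easy, which is again a contradiction.
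\end{proof}

\subsection{Four trees suffice}

For a formal sum $v$ of quadrants, let $v^+$ be its positive part and $|v^+|$ the sum of the coefficients of $v^+$. The \emph{contribution} of a set of arcs is the sum of $Q-Q'$ over its members $Q\to Q'$.

\begin{lemma}\label{lem:step}
Let two feasible states, with supplies $q$ and $q'$, differ only on a set $S$ of half-strips that are oriented in the first state. Let $v$ be the contribution of $S$ to $q$, and put $u=(q-q')^+$. If $v^+\le u$, then the two states have realizations that differ in at most $|u|$ trees.
\end{lemma}

\begin{proof}
Note that $u\le q$. Divide $S$ into directed paths, with $v^+(Q)$ of them starting at each $Q$. The injection at $Q$ in step 1 misses $q(Q)\ge v^+(Q)$ targets, so we can choose it to make each of these paths the beginning of a chain. Select these chains and enough others that $u(Q)$ selected chains start at each $Q$.

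The selected chains lie in at most $|u|$ trees. Those trees contain $S$ and realize a state whose supply is at least $u$. Changing that state on $S$ adds $q'-q\ge-u$ to its supply, so it remains feasible. Replace those trees by a realization of the changed state.
\end{proof}

\begin{theorem}\label{thm:acyclic}
If the trees of $F$ are simple and its junction graph has no cycle, then $d(F)\le4$.
\end{theorem}

\begin{proof}
Let $F'$ be equivalent to $F$. By Lemmas~\ref{lem:pieces} and~\ref{lem:node}, each piece of $F'$ is a node of a tree of $F$. Prune the pieces to leaves, one at a time, in both forests. The trees of $F$ stay simple and acquire no new junctions. Any sequence of moves between the pruned forests lifts to the original ones by restoring the partitions of the pieces.

We may therefore assume that all leaves are shallow, that $F'$ realizes a state without ladders, and that $F$ realizes some state, which we call the \emph{target}. By Lemma~\ref{lem:states} it suffices to reach the target through feasible states, using moves on at most four trees.

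\medskip\noindent\emph{Blocks.}
A \emph{block} is a ladder of the target or a half-strip outside these ladders. We claim that the graph joining blocks to the junctions of their half-strips has no cycle.

Consider first the blocks of one simple tree. Every junction of a ladder contains the rule that separates its two rows, and no leaf outside the ladder has this side. Each other half-strip points to a junction containing the rule that cuts it from its quadrant. Added from the root downwards, these half-strips therefore each bring a new junction. So there is no cycle within one tree. A cycle through blocks of different trees would give a cycle in the junction graph of $F$, and the claim follows.

Call a block \emph{settled} if it is as in the target. We use only feasible states in which the half-strips of all unsettled blocks are oriented; the state of $F'$ is one. Settling a block changes the supply as follows.
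\begin{itemize}
\item Reversing the arc $\NE(a)\to\NE(b)$ gives $\NW(b)\to\NW(a)$. This subtracts $\NE(a)+\NW(a)$ and adds $\NE(b)+\NW(b)$.
\item Forming a ladder subtracts the contribution of its half-strips. At an inner junction, two half-strips of one row meet. They contribute a sum of two adjacent quadrants if both point away from the junction, and we then call it a \emph{source}. They contribute the negative of that sum if both point towards it, and zero otherwise.
\item At an end of a ladder, say the west end, the upper row contributes $\NE$ or $-\NW$, and the lower row contributes $\SE$ or $-\SW$.
\end{itemize}
So the change made by one block at one junction is nonnegative, nonpositive, or \emph{mixed}, meaning a quadrant minus the opposite quadrant. Mixed changes occur only at ends of ladders.

\medskip\noindent\emph{A minimal set of blocks.}
Suppose the current state, with supply $q$, is not the target. Settling all blocks gives a feasible state. So there is a minimal nonempty set $\mathcal U$ of unsettled blocks whose settling gives a feasible state. By minimality, $\mathcal U$ is connected through its junctions.

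Let $z$ belong to at least two blocks of $\mathcal U$. Deleting $z$ divides $\mathcal U$ into branches, one for each of these blocks. If we settle only some branches, then every junction other than $z$ receives either its whole change or none of it. By minimality, no nonempty proper subset of the changes at $z$ can keep the supply there nonnegative.

It follows that no change at $z$ is nonnegative, since it could be made alone. None is nonpositive, since it could be omitted. So all are mixed. If no two were negatives of each other, their signs would never conflict on a quadrant, and again one could be made alone. Thus two of them cancel, and these must be the only two.

Consequently $\mathcal U$ is either one half-strip, or a path of ladders joined end to end whose contributions cancel at the joins.

\medskip\noindent\emph{The move.}
There are three cases.
\begin{enumerate}
\item If $\mathcal U$ is a half-strip, reverse it. Lemma~\ref{lem:step} applies with $|u|=2$.
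\item Suppose a ladder of $\mathcal U$ has a source. No other block of $\mathcal U$ has this junction, and settling $\mathcal U$ is feasible, so $q$ contains the two quadrants contributed there. We can therefore reverse the half-strip that leaves the source in the direction of increasing coordinate. Again Lemma~\ref{lem:step} applies with $|u|=2$.
\item Otherwise the contribution $v$ of the half-strips of $\mathcal U$ has positive coefficients only at the two free ends of the path, so $|v^+|\le4$. Settle all of $\mathcal U$. Lemma~\ref{lem:step} applies with $u=v^+$.
\end{enumerate}
Cases 1 and 3 lower the number of unsettled blocks. Case 2 preserves that number and lowers the number of half-strips pointing in an increasing direction. So the process ends at the target.
\end{proof}

\section{Phase transition in random forests}\label{sec:random}

\subsection{The prior}

Fix $p\ge2$, $0<\alpha<1$ and $\beta>1$. Under the prior of \citet{CGM}, a node at depth $\delta$ that can be cut is split with probability $\alpha(1+\delta)^{-\beta}$. The feature is uniform among the available features, and the cutpoint is uniform among the available cutpoints of that feature. The default values are $\alpha=0.95$ and $\beta=2$. All asymptotics below are as $N\to\infty$.

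For a rule $r=(j,c)$ put $b(r)=\min\{c,N+1-c\}$. Note that $\sum_r1/b(r)=O(\log N)$.

\begin{lemma}\label{lem:prior}
Let $k\le3$, and let $\pi$ be the probability that a draw from the prior uses the rules $r_1,\dots,r_k$ at $k$ distinct nodes. The following bounds are uniform in the rules.
\begin{description}
\item[(a)] If the rules are on distinct features, then $\pi\le N^{-k+o(1)}$.
\item[(b)] If $r_1,r_2$ are on one feature, possibly equal, and $r_3$ (if present) is on another, then $\pi\le N^{1-k+o(1)}/b(r_1)$.
\end{description}
\end{lemma}

\begin{proof}
Fix the positions of the $k$ prescribed nodes, and the features at these nodes and all their ancestors. If this involves $t$ nodes, there are at most $(4p)^tt^3$ choices. At most three of the nodes have any given depth, so the product of their splitting probabilities is at most $(3^t/t!)^\beta$. We bound the probabilities of the features by $1$.

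It remains to sum $\prod_v1/n_v$ over the admissible cutpoints, where $n_v$ is the number of cutpoints available at the node $v$. The sum factors over the features. Within one feature, the nodes that have no prescribed node of that feature at or below them can be summed out, with total weight at most $1$. Suppose $s$ nodes remain and that cutpoints $1,\dots,n$ are initially available. Put $H=\sum_{i\le N}1/i$.

With one prescribed cutpoint, the factor is at most $H^{s-1}/n$. This is clear for $s=1$. It follows for larger $s$ by induction, because the top cut has weight $1/n$ and different top cuts leave different numbers of cutpoints for the next node.

With two prescribed cutpoints $c,c'$, we claim the factor is at most $(2H)^s/(nb)$, where $b=\min\{c,n+1-c\}$. If the paths to the two prescribed nodes share no remaining node, the factor is at most $H^s/n^2$, which is enough. Otherwise consider the top node.
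\begin{itemize}
\item If it is prescribed, the other path continues with at least $b/2$ cutpoints. The bound for one cutpoint gives the claim.
\item If the two paths separate there, the child containing $c$ has at least $b$ cutpoints, and the number in the other child determines the top cut. The bound for one cutpoint gives at most $H^s/(nb)$.
\item If both paths enter the same child, assume by symmetry that it is the left one. By induction, the sum over the top cut $e$ is at most
\[
\frac{(2H)^{s-1}}n\sum_{e>c}\frac1{(e-1)\min\{c,e-c\}}
\le\frac{(2H)^{s-1}}n\sum_{e>c}\left(\frac1{(e-1)c}+\frac1{c(e-c)}\right)
\le\frac{(2H)^s}{nc}.
\]
\end{itemize}
This proves the claim. Multiplying the factors and summing over all choices gives (a) and (b), with a multiplier of at most
\[
\sum_{t\ge1}\frac{(CH)^t}{(t!)^\beta}\le\exp\bigl(\beta(CH)^{1/\beta}\bigr)=N^{o(1)},
\]
where $C$ depends only on $p$ and $\beta$.
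\end{proof}

\subsection{Components of a random forest}

From now on $F$ consists of $m=N^{\gamma+o(1)}$ independent draws from the prior, where $0<\gamma<2$ is fixed. Put $\kappa=1/(2-\gamma)$.

\begin{lemma}\label{lem:comp}
With probability tending to one, every component of $F$ has at most $2\kappa$ trees, and every component with more than $\kappa$ trees consists of simple trees and has no cycle.
\end{lemma}

\begin{proof}
A draw reaches depth $D$ with probability at most $2^D/(D!)^\beta$. For $D=\lceil3\log N/\log\log N\rceil$ this is $o(1/m)$. We may therefore count only configurations of trees of smaller depth. Such trees have $N^{o(1)}$ junctions. By Lemma~\ref{lem:prior}(a), a fresh draw shares a junction with a given such tree with probability at most $N^{-2+o(1)}$.

For fixed $k$, reveal a connected set of $k$ trees one at a time, each sharing a junction with an earlier one. The expected number of such sets is at most
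\[
m^kN^{-2(k-1)+o(1)}=N^{2-k/\kappa+o(1)}.
\]
Taking $k=\lfloor2\kappa\rfloor+1$ proves the first statement. For the second, it suffices to show that a repeated rule or a cycle costs a further factor $N^{-1+o(1)}$. The expectation is then $N^{1-k/\kappa+o(1)}$, which tends to zero for each $k$ with $\kappa<k\le2\kappa$.

Summing Lemma~\ref{lem:prior}(b) over $r_1=r_2$ shows that a draw fails to be simple with probability at most $N^{-1+o(1)}$. Revealing that tree first gives the required factor.

For a cycle through $T_1,\dots,T_\ell$, reveal these trees first and in this order. The last must have two distinct junctions, one from $T_1$ and one from $T_{\ell-1}$. If these involve three features, we apply Lemma~\ref{lem:prior}(a). Otherwise they contain two distinct rules on one feature, one of them used by $T_1$, and a rule on another feature, so Lemma~\ref{lem:prior}(b) applies. In both cases the conditional probability is at most
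\[
N^{-2+o(1)}\sum_{r\text{ used by }T_1}\frac1{b(r)}.
\]
The bounds for $T_2,\dots,T_{\ell-1}$ are uniform in $T_1$. The displayed sum has expectation at most $N^{-1+o(1)}$, by Lemma~\ref{lem:prior}(a) with $k=1$. This again gives the required factor.
\end{proof}

\subsection{The crossover threshold and the Markov degree}

\begin{theorem}\label{thm:random}
Fix $p\ge2$ and $0<\gamma<2$. Let $F$ consist of $N^{\gamma+o(1)}$ independent trees from the BART prior, with fixed $0<\alpha<1$ and $\beta>1$. The following hold with probability tending to one.
\begin{description}
\item[(i)] (Subcritical regime) If $\gamma<4/3$, crossovers connect the class of $F$.
\item[(ii)] (Supercritical regime) If $\gamma>4/3$, crossovers do not connect the class of $F$.
\item[(iii)] (Markov degree) If $\gamma\le7/4$, then $d(F)\le4$. If
\[
2-\frac1k<\gamma<2-\frac1{k+1}
\]
for an integer $k\ge4$, then $d(F)=k$ when $k$ is even, and $d(F)\in\{k-1,k\}$ when $k$ is odd.
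\end{description}
\end{theorem}

\begin{proof}
If $\gamma<4/3$, then $\kappa<3/2$. By Lemma~\ref{lem:comp}, each component is a single tree or a pair of simple trees sharing exactly one junction. Lemmas~\ref{lem:pair} and~\ref{lem:sep} give (i).

For any $\gamma$, a component with at most $\kappa$ trees has Markov degree at most $\lfloor\kappa\rfloor$. A larger component has Markov degree at most $4$, by Lemma~\ref{lem:comp} and Theorem~\ref{thm:acyclic}. Lemma~\ref{lem:sep} now gives
\[
d(F)\le\max\{4,\lfloor\kappa\rfloor\},
\]
which proves the upper bounds in (iii).

For the lower bounds we find Examples~\ref{ex:triple} and~\ref{ex:cycle} among the components. A given tree with $s$ splits has prior probability at least $c_sN^{-s}$, for a constant $c_s>0$. Let $Z$ count the sets of draws that form a copy of the example in question, with any admissible cutpoints.
\begin{itemize}
\item The first forest of Example~\ref{ex:triple} has three free cutpoints and seven splits. So $\E Z\ge cm^3N^{-4}$, which tends to infinity when $\gamma>4/3$.
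\item Example~\ref{ex:cycle} with $k'$ trees has $k'+1$ free cutpoints and $3k'$ splits. So $\E Z\ge cm^{k'}N^{1-2k'}$, which tends to infinity for every even $k'$ with $4\le k'<\kappa$.
\end{itemize}

Let $Z_0$ count the copies that are components. Given one copy, another tree shares a junction with it with probability at most $mN^{-2+o(1)}=o(1)$. Hence $\E Z_0=(1-o(1))\E Z$. Distinct components use disjoint sets of draws, so independence gives $\E[Z_0(Z_0-1)]\le(\E Z)^2$. Therefore $\operatorname{Var}Z_0=o((\E Z_0)^2)$, and $Z_0>0$ with probability tending to one.

Example~\ref{ex:triple} now gives (ii). Example~\ref{ex:cycle} with $k'=2\lfloor k/2\rfloor$ gives the lower bounds in (iii).
\end{proof}

The thresholds do not depend on $p$, $\alpha$ or $\beta$. If the responses are generated from the BART model itself, a posterior draw of the forest has the prior as its marginal law. Theorem~\ref{thm:random} then applies to that draw as well.

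\section{Remaining open questions}

First, Theorem~\ref{thm:random} leaves two possible values of $d(F)$ when $k$ is odd, and it does not determine $d(F)$ for $4/3<\gamma<7/4$. Is the value always $k-1$ for odd $k\ge5$?

Second, what happens when $\gamma\ge2$? Our lower bounds use small isolated components, and the argument that finds them stops there.

Third, our results concern connectivity, and they give no bound on a mixing time. How quickly does a random sequence of crossovers mix on a class that it connects?

Finally, a design that misses some cells can merge several of our classes. Which further moves are needed for such a design?

\begin{thebibliography}{99}

\bibitem[Alexandr et~al.(2024)]{Alexandr}
Y.~Alexandr, M.~Bakenhus, M.~Curiel, S.~K. Deshpande, E.~Gross, Y.~Gu, M.~Hill, J.~Johnson, B.~Kagy, V.~Karwa, J.~Li, H.~Lyu, S.~Petrovi\'c, and J.~I. Rodriguez.
New directions in algebraic statistics: Three challenges from 2023. arXiv:2402.13961, 2024.

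\bibitem[Bresler et~al.(2024)]{BGP}
G.~Bresler, C.~Guo, and Y.~Polyanskiy.
Thresholds for reconstruction of random hypergraphs from graph projections. In \emph{Conference on Learning Theory}, PMLR 247:632--647, 2024.

\bibitem[Bresler et~al.(2025)]{BGPY}
G.~Bresler, C.~Guo, Y.~Polyanskiy, and A.~Yao.
Partial and exact recovery of a random hypergraph from its graph projection. arXiv:2502.14988, 2025.

\bibitem[Chipman et~al.(2010)]{CGM}
H.~A. Chipman, E.~I. George, and R.~E. McCulloch.
BART: Bayesian additive regression trees. \emph{Annals of Applied Statistics}, 4(1):266--298, 2010.

\bibitem[Cockett(1987)]{Cockett}
J.~R.~B. Cockett.
Discrete decision theory: Manipulations. \emph{Theoretical Computer Science}, 54:215--236, 1987.

\bibitem[Colbourn et~al.(1984)]{CCS}
C.~J. Colbourn, M.~J. Colbourn, and D.~R. Stinson.
The computational complexity of recognizing critical sets. In \emph{Graph Theory, Singapore 1983}, Lecture Notes in Mathematics 1073, pages 248--253. Springer, 1984.

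\bibitem[De~Loera and Onn(2006)]{DLO}
J.~A. De~Loera and S.~Onn.
All linear and integer programs are slim 3-way transportation programs. \emph{SIAM Journal on Optimization}, 17(3):806--821, 2006.

\bibitem[Deshpande(2022)]{Deshpande}
S.~K. Deshpande.
flexBART: Flexible Bayesian regression trees with categorical predictors. arXiv:2211.04459, 2022.

\bibitem[Diaconis and Sturmfels(1998)]{DS}
P.~Diaconis and B.~Sturmfels.
Algebraic algorithms for sampling from conditional distributions. \emph{Annals of Statistics}, 26(1):363--397, 1998.

\bibitem[Gross and Yamzon(2020)]{GY}
E.~Gross and N.~Yamzon.
Binomial ideals of domino tilings. arXiv:2008.02896, 2020.

\bibitem[Kim and Ro\v{c}kov\'a(2023)]{KR}
J.~Kim and V.~Ro\v{c}kov\'a.
On mixing rates for Bayesian CART. arXiv:2306.00126, 2023.

\bibitem[Koza(1992)]{Koza}
J.~R. Koza.
\emph{Genetic Programming}. MIT Press, 1992.

\bibitem[McTavish et~al.(2026)]{McTavish}
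H.~McTavish, J.~Donnelly, M.~Seltzer, and C.~Rudin.
Compressing collections of trees with decision equivalence. arXiv:2611.36758, 2026.

\bibitem[Pratola(2016)]{Pratola}
M.~T. Pratola.
Efficient Metropolis--Hastings proposal mechanisms for Bayesian regression tree models. \emph{Bayesian Analysis}, 11(3):885--911, 2016.

\bibitem[Scornet(2014)]{Scornet}
E.~Scornet.
On the asymptotics of random forests. arXiv:1409.2090, 2014.

\bibitem[Tan et~al.(2024)]{Tan}
Y.~S. Tan, O.~Ronen, T.~Saarinen, and B.~Yu.
On the computational efficiency of Bayesian additive regression trees: An asymptotic analysis. arXiv:2406.19958, 2024.

\bibitem[Wu et~al.(2007)]{WTW}
Y.~Wu, H.~Tjelmeland, and M.~West.
Bayesian CART: Prior specification and posterior simulation. \emph{Journal of Computational and Graphical Statistics}, 16(1):44--66, 2007.

\end{thebibliography}
\end{document}
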